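# The Communication Cost of a Hard Budget in Federated Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated bandits with knapsacks, M clients spend one budget over T slots and must stop when it runs out. Between synchronizations, however, nobody knows how much has been spent. We determine the cost of enforcing the budget. Suppose that the budget is proportional to MT and may be exceeded with probability at most δ, and that the average client sends κ messages. For d-dimensional linear rewards and costs, at least order log T clients, and κ bounded away from the integers, the minimax regret is**

$$\Theta\Big(d\sqrt{MT}+M+\ell\,(MT/\ell)^{2^{-\lceil\kappa\rceil}}\Big),\qquad \ell=\min\{M,\ln(1/\delta)\}.$$

**No logarithmic factors are hidden. The last term is the price of enforcement. It is present even when all parameters are known, messages have unlimited length, and the server transmits for free. For a budget that must never be exceeded, fewer than one message per client leaves regret of order M√T. Each further message per client replaces the power of T by its square root. In large federations, log₂ log T ± O(1) messages per client are therefore necessary and sufficient for the best rate.**

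***Index Terms*—federated bandits, bandits with knapsacks, communication complexity, distributed monitoring**

## I. Introduction

An advertising campaign shown on many phones draws on a single account, and so does a crowdsourcing task that pays many workers. Each charge is random and is first seen only by the device that incurs it. Xu, Zheng, Zheng and Wu [1] model such systems as federated linear bandits with knapsacks (FBwK). They observe that dividing the budget equally among the clients preserves the value of the linear programming (LP) relaxation. Their algorithm, FedUCBwK, synchronizes $O(d\log MT)$ times and withholds a fraction $\epsilon$ of the budget for safety.

Their process ends when total spending reaches the budget, but no participant observes that moment. Their experiments also show that a variant with fewer synchronizations needs a larger $\epsilon$, which they attribute to poorer estimates. This suggests a question that remains when estimation is removed: *how much communication does it take just to respect the budget, and how much reward is lost with less?* There are three obstacles to an answer.

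First, silence carries information. A client can keep quiet while its spending stays in an agreed range, and it can skip slots to remain in that range. A lower bound must cover such protocols.

Second, a small tolerance for overspending changes the problem. With zero tolerance, the server must allow for all clients being unlucky together. With positive tolerance, it can rely on some cancellation between them.

Third, matching the lower bound leaves almost no messages for learning. Even one extra synchronization of all clients would change the exponent.

Our contributions are as follows.

- We prove a lower bound for arbitrary interactive protocols and every tolerance $\delta$. It exhibits disjoint time windows, shrinking toward the deadline, in each of which almost every client must speak.
- We give a matching algorithm, FedSettle. It learns from a small fraction of the clients and spends nearly all its messages on accounting.
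- Together, these determine the minimax regret up to constants in $d,M,T,\delta$ and the message allowance. The dependence on the allowance is a staircase with steps at the integers.

## II. Related Work

Bandits with knapsacks were introduced in [2]. Budget shrinking was used in [3], and linear models were treated in [4]. In these works a single learner sees every charge, so stopping on time is free.

**Distributed and Federated Bandits.** Near-optimal regret with logarithmically many synchronizations is known for linear bandits [5], [6]. Gap-dependent tradeoffs between rounds and regret appear in [7]. These models have no budget. The closest work is [1], which gives upper bounds with a high-probability budget guarantee and no communication lower bound.

**Limited Adaptivity under Resource Constraints.** Simchi-Levi, Xu and Zhao [8] show that knapsacks do not change the optimal regret exponent of a single batched learner. Update times that accumulate doubly exponentially at a deadline occur in revenue management [9] and in Bast's scheduling of tasks with random durations [10]. Our settlement schedule uses the same idea.

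**Distributed Resource Control.** The controller problem [11], [12] and threshold monitoring [13], [14] concern a global count driven by adversarial requests. The deterministic message bounds there are logarithmic in the inverse of the relative accuracy. Our alarms follow the local thresholds of that literature. Its lower bounds use adversarial arrival patterns and do not cover i.i.d. costs. We know of no earlier tight tradeoff among messages, lost reward and overspending probability.

**Techniques.** Our learning phase combines gap-weighted experimental design [15], [16] with an induction in the style of [17]. For one learner without a budget, $O(d\sqrt T)$ regret is known [18]. The lower bound uses the rectangle property of protocols [19] and the classical decomposition of a distribution into two-point distributions (see [20]).

## III. Preliminaries

There are $M$ clients, one server and $T$ slots. Write $N=MT$, and let the shared budget be $B=bN$ with $b\in(0,1)$. As in [1, Sec. IV], all clients have the same finite set $\mathcal X\subset\mathbb R^d$ of arm features. In each slot, every client pulls an arm or idles.

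**Rewards and Costs.** A pull of $x$ yields a reward and a cost in $[0,1]$, drawn afresh from a fixed joint law with means $\langle\theta,x\rangle$ and $\langle\beta,x\rangle$. Only the pulling client sees them. Idling earns and costs nothing.

Let $P=\operatorname{conv}(\mathcal X\cup\{0\})$. To *play* $z\in P$ is to draw an action from a fixed distribution with mean feature $z$. Let $S_m(t)$ be the spending of client $m$ through slot $t$, and let $S(t)=\sum_mS_m(t)$.

**Communication.** All parties know $\mathcal X,M,T,B$ and share a clock and a random string. Before the first slot and after each slot there is a break, during which the clients and the server may exchange finitely many messages of any length. Clients communicate only with the server. A client-to-server message is a *report*, and only reports are charged. A synchronization of all clients thus costs $M$ reports.

**Safety.** For $\delta\in[0,1/e]$, a protocol is *$\delta$-safe* if $\Pr(S(T)>B)\le\delta$ on every instance. Define

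$$\ell=\min\{M,\ln(1/\delta)\},\qquad \Gamma=d\sqrt N+M,\qquad \Psi_k=\ell\,(N/\ell)^{2^{-(k+1)}}\quad(k=0,1,\dots).$$

In particular, $\ell=M$ when $\delta=0$.

**Regret.** We use the benchmark OPT-FED of [1]. It equals $Nv$, where

$$v=\max\{\langle\theta,z\rangle: z\in P,\ \langle\beta,z\rangle\le b\}.$$

The regret $\mathrm{Reg}$ is $Nv$ minus the expected total reward.

We fix $\eta\in(0,1/2]$ throughout. Implied constants depend only on $b$ and $\eta$.

## IV. OPT under an Enforced Budget

### A. Equal Shares

The *coin instance* has one arm, with reward $1$ and Bernoulli$(b)$ cost. Here $v=1$, so the regret is the expected total number of idle slots over all clients.

Draw in advance the cost $X_{m,t}$ that client $m$ would pay in slot $t$. Let $Y_m(t)=\sum_{r\le t}X_{m,r}$, and let $I_m$ be the total number of slots in which $m$ idles. Then

$$Y_m(t)-I_m\le S_m(t)\le Y_m(t).\tag{1}$$

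If no client may spend more than $B/M=bT$, then $I_m\ge (Y_m(T)-bT)^+$, and the regret is $\Omega(M\sqrt T)$. So equal shares preserve the LP value, but enforcing them destroys the $\sqrt{MT}$ rate.

### B. The Minimax Regret

Let $\mathrm{Reg}^*(\kappa,\delta)$ be the smallest worst-case regret among $\delta$-safe protocols that send at most $\kappa M$ reports in expectation on every instance. The worst case is over arm sets and outcome laws.

**Theorem 1.** *Let $2\le d\le\sqrt N$ and $M\ge 24\eta^{-1}\log_2(2T)$. For every integer $k\ge0$, every $\kappa\in[k+\eta,\,k+1-\eta]$ and every $\delta\in[0,1/e]$,*

$$\mathrm{Reg}^*(\kappa,\delta)=\Theta(\Gamma+\Psi_k).$$

*The constants do not depend on $k$.*

The upper bound follows from Theorems 2 and 3 below. The lower bound follows from Theorem 4 and Lemma 5.

## V. Design of FedSettle

FedSettle has three phases: learning, an audit, and $k+1$ settlement stages. We assume the lower bound on $M$ from Theorem 1. We also assume $bT\ge20$ and $\log_2T\le 3bT/20$. Otherwise $T=O(1)$, and idling throughout has regret $O(M)$.

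Put $q=\lfloor\eta M/12\rfloor\ge\eta M/24$. Designate $q$ clients as *scouts* and $q$ others as *witnesses*.

**Learning.** We fold the constraint into the objective

$$F(z)=\tfrac b2\langle\theta,z\rangle-(\langle\beta,z\rangle-b)^+ .$$

If $z$ has mean cost $b+h$ with $h>0$, then $bz/(b+h)$ is feasible, so $\langle\theta,z\rangle\le v+h/b$. Hence $\max_PF=bv/2$. The gap $\Delta=bv/2-F$ takes values in $[0,1]$ and satisfies

$$v-\langle\theta,z\rangle\le 2\Delta(z)/b,\qquad(\langle\beta,z\rangle-b)^+\le2\Delta(z).\tag{2}$$

Let $J$ be the largest integer $J\ge0$ with $4^J\le\min\{bqT/(32d^2),T^2\}$, or $J=0$ if there is none. Start from $\hat F_0\equiv0$. For each estimate $\hat F_i$, let $\hat z_i$ be a maximizer over $P$, and let $\hat\Delta_i=\max_P\hat F_i-\hat F_i$.

In batch $i=1,\dots,J$, set $\epsilon_i=2^{-i}$ and $\omega(z)=\epsilon_i/(\epsilon_i+\hat\Delta_{i-1}(z))$. Lemma 6 in the Appendix, applied to $\{\sqrt{\omega(z)}\,z:z\in P\}$, gives a distribution $\pi$ on at most $d^2$ points of $P$ such that

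$$\omega(z)\|z\|^2_{\Sigma^{-1}}\le d\quad\text{for all }z\in P,\qquad \Sigma=\sum_z\pi(z)\omega(z)zz^\top.\tag{3}$$

Inverses are taken on the span of $\mathcal X$.

Each support point is played $\lceil d^24^i\pi(z)\omega(z)\rceil$ times, which makes at most $2d^24^i$ plays. These are divided among $q_i=\lceil q(2/3)^{J-i}\rceil$ scouts over $n_i=\lceil2d^24^i/q_i\rceil$ slots. Every other play in the batch uses $\hat z_{i-1}$. Each of the $q_i$ scouts then sends one report.

The server estimates $\theta$ and $\beta$ by least squares from this batch's exploration plays, using the points $z$ as regressors. Substituting the estimates into $F$ gives $\hat F_i$. By the choice of $J$,

$$n_i\le1+\tfrac{bT}{16}(3/8)^{J-i},\qquad \sum_in_i\le\log_2T+\tfrac{bT}{10}\le \tfrac{bT}4.\tag{4}$$

**Audit.** Everyone plays $\hat z_J$ until slot $t_0=\lfloor bT/2\rfloor$. This takes at least $bT/5$ slots, and $S(t_0)\le B/2$ always. Each scout and witness then reports its total spending and its spending during the audit.

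Let $\hat\mu$ be the witnesses' average cost per audit play, and let $\bar S$ be their average total spending. All later plays use

$$z^\circ=\gamma\hat z_J,\qquad\gamma=b/\max\{b,\hat\mu\}.$$

The server enters a figure $f_m$ for each client's spending. It sets $f_m=S_m(t_0)$ for scouts and witnesses, and $f_m=\bar S$ for everyone else.

**Settlement.** Let $u=\ell/M$ and $A_j=2^{k-j}A$, where $A=A(b,\eta)\ge1$ is a sufficiently large constant. Put $H_{-1}=T$. Stage $j=0,\dots,k$ begins at time $t_j$ with

$$H_j=\min\Big\{H_{j-1},\ t_j+\frac{(B-\sum_mf_m)^+}{bM}\Big\},\qquad s_j=H_j-t_j,$$

$$h_j=A_j\sqrt{us_j},\qquad \tau_j=\big\lfloor (s_j-(2h_j+1)/b)^+\big\rfloor,\qquad t_{j+1}=t_j+\tau_j.\tag{5}$$

Thus $s_j$ counts the remaining slots that appear to be funded, and the stage uses all but a reserve. Clients play $z^\circ$ for $\tau_j$ slots. If $j<k$, they all then report, and the server resets $f_m=S_m(t_{j+1})$.

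During stage $j$, the *excess* of client $m$ is $D_m(t)=S_m(t)-f_m-b(t-t_j)$. If $\tau_j\ge1$, then (5) gives

$$S(t)\le B-M(2h_j+1)+\sum_mD_m(t)\qquad(t_j\le t\le t_{j+1}).\tag{6}$$

**Alarms.** These are used only when $\ell=M$. Each client begins stage $j$ with an allowance $a_m=h_j$. Before each slot of the stage, it checks whether its excess is above $a_m$. If so, it raises $a_m$ to the smallest multiple of $h_j$ that covers the excess and reports the new value. The server halts all clients permanently if $\sum_ma_m>2Mh_j$.

> **Algorithm 1: FedSettle, client $m$**
> 1. In batch $i$, make any assigned exploration plays and report their outcomes. Otherwise play $\hat z_{i-1}$.
> 2. Play $\hat z_J$ until slot $t_0$. Report spending if a scout or a witness.
> 3. For $j=0,\dots,k$, play $z^\circ$ for $\tau_j$ slots, with alarms if $\ell=M$. If $j<k$, report $S_m(t_{j+1})$.
> 4. Idle after the last stage or after a halt.

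> **Algorithm 2: FedSettle, server**
> 1. For $i=1,\dots,J$, broadcast $\hat z_{i-1}$ and the exploration assignment. Compute $\hat F_i$ from the reports.
> 2. Broadcast $\hat z_J$. After the audit, broadcast $z^\circ$ and $\bar S$.
> 3. For $j=0,\dots,k$, broadcast $h_j$ and $\tau_j$. If $\ell=M$, halt when $\sum_ma_m>2Mh_j$. Update each $f_m$ from the closing reports.

The server makes $O(k+\log T)$ broadcasts in total.

## VI. Theoretical Analysis

We bound the regret of FedSettle, then its overspending probability and communication, and finally prove the lower bound.

### A. Regret Analysis

**Theorem 2.** *FedSettle has regret $O(\Gamma+\Psi_k)$.*

**Lemma 1.** *We have $\mathbb E\Delta(\hat z_J)=O(\Gamma/N)$. The gaps of all plays through slot $t_0$ have expected sum $O(\Gamma)$.*

*Proof.* Let $e_i=\max_P(|\hat F_i-F|-\Delta/8)$. Then $e_i\ge0$, $e_0\le1$, and $|\max\hat F_i-\max F|\le e_i$. Therefore

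$$\tfrac78\Delta-2e_i\le\hat\Delta_i\le\tfrac98\Delta+2e_i.\tag{7}$$

The Gram matrix $V$ of batch $i$ satisfies $V\succeq d^24^i\Sigma$. By (3),

$$\|z\|_{V^{-1}}^2\le\epsilon_i(\epsilon_i+\hat\Delta_{i-1}(z))/d.$$

Given the past, the plays have independent outcomes with variance at most $1/4$. So each least-squares error has expected squared $V$-norm at most $d/4$. Hence $W=(\|\hat\theta-\theta\|_V+\|\hat\beta-\beta\|_V)^2/d$ has mean at most $1$. By Cauchy–Schwarz and the AM–GM inequality,

$$|\hat F_i-F|\le\sqrt{W\epsilon_i(\epsilon_i+\hat\Delta_{i-1})}\le\tfrac1{16}(\epsilon_i+\hat\Delta_{i-1})+4W\epsilon_i .$$

With (7), this gives $e_i\le e_{i-1}/8+(1/16+4W)\epsilon_i$. Induction yields $\mathbb Ee_i\le6\epsilon_i$, and then (7) yields $\mathbb E\Delta(\hat z_i)\le14\epsilon_i$.

Since $\omega\hat\Delta_{i-1}\le\epsilon_i$ and $\omega\le1$, the exploration plays of batch $i$ have total gap at most $d^2+\frac87d^24^i(\epsilon_i+2e_{i-1})$. This has mean $O(d^22^i)$, and the sum over batches is $O(N2^{-J})$.

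By (4), the other learning plays contribute at most $28M\sum_in_i\epsilon_i=O(M+N2^{-J})$. The audit contributes $O(N2^{-J})$. Finally, the maximality of $J$ gives $N2^{-J}=O(\Gamma)$. ∎

The points played by non-scouts through slot $t_0$ depend only on the scouts' data. Given those data, the non-scouts' costs are independent, and all non-scouts have the same expected spending $\nu$ through slot $t_0$. Define

$$\zeta=|\hat\mu-\langle\beta,\hat z_J\rangle|,\qquad\rho=T\zeta+|\bar S-\nu|.$$

**Lemma 2.** *We have $\Pr(\rho>x)\le4\exp(-bqx^2/(10T))$, and hence $M\,\mathbb E\rho=O(\sqrt N)$. Moreover,*

$$\langle\beta,z^\circ\rangle\le b+\zeta,\qquad v-\langle\theta,z^\circ\rangle\le(4\Delta(\hat z_J)+\zeta)/b.$$

*Proof.* For the tail bound, apply Lemma 7 to each of the two terms of $\rho$ at level $x/2$. The cost bound follows from $\gamma\hat\mu\le b$ and $\gamma\le1$. For the reward bound, combine (2) with

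$$1-\gamma\le(\hat\mu-b)^+/b\le(2\Delta(\hat z_J)+\zeta)/b.\qquad∎$$

**Lemma 3.** *If $A$ is large enough, the following hold.*

*(a) If $\ell<M$, then with probability at least $1-e^{-2\ell}$, every stage with $\tau_j\ge1$ ends with $\sum_mD_m\le2Mh_j$.*

*(b) If $\ell=M$, a halt has probability at most $1/N$, and the expected number of alarms is at most $\eta M/4+1$.*

*Proof.* Consider the run in which halts are ignored. Let $\mathcal E=\{\rho\le\frac A4\sqrt{uT}\}$. Since $qu\ge\eta\ell/24$ and $\ell\ge1$, Lemma 2 gives $\Pr(\mathcal E^c)\le\frac12e^{-2\ell}$ for large $A$.

For stage $0$, condition on the scouts' and witnesses' data through slot $t_0$. For a later stage, condition on its entire past. In both cases this fixes the stage parameters and determines whether $\mathcal E$ holds. We need only consider stages with $\tau_j\ge1$.

Let $Q_m(t)$ be the sum of the centered costs of client $m$ through slot $t$. The sum starts at slot $1$ if $j=0$ and $m$ is neither a scout nor a witness. Otherwise it starts at slot $t_j+1$. All summands are conditionally independent. Each $Q_m$ has at most $2s_j$ of them, because $s_0\ge T/2$.

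By Lemma 2, $D_m-Q_m$ is at most $\rho$ in stage $0$, and at most $\rho s_j/T$ in later stages. Thus, on $\mathcal E$,

$$D_m(t)\le Q_m(t)+h_j/2.\tag{8}$$

(a) By Lemma 7, the event $\sum_mQ_m(t_{j+1})>Mh_j$ has conditional probability at most $e^{-A_j^2\ell}$. For large $A$ these bounds sum to at most $\frac12e^{-2\ell}$. Now apply (8).

(b) Here $u=1$. Let $L_m=a_m/h_j-1$ at the end of the stage. This integer bounds the number of alarms from $m$, and the $L_m$ are conditionally independent. Put $p_j=e^{-A_j^2/4}$. On $\mathcal E$, (8) and Lemma 7 give

$$\Pr(L_m\ge i)\le\Pr\big(\max_tQ_m(t)>ih_j/2\big)\le p_j^{\,i}\qquad(i\ge1).$$

Hence $\mathbb EL_m\le2p_j$.

A halt requires $\sum_mL_m\ge M$. There are at most $4^M$ ways to write $M$ as an ordered sum of $M$ nonnegative integers, so this has probability at most $(4p_j)^M$.

For large $A$, we have $\sum_j2p_j\le\eta/4$ and $\sum_j(4p_j)^M\le\frac12e^{-2M}$. To finish, note that $e^{-2M}\le1/N$, and that there are never more than $N$ alarms, even on $\mathcal E^c$. ∎

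*Proof of Theorem 2.* By Lemma 3, halts add at most $1$ to the regret, so we ignore them. By (2) and Lemmas 1 and 2, the slots through $t_{k+1}$ contribute $O(\Gamma)$. Put $s_{k+1}=s_k-\tau_k$. It remains to bound the expectation of

$$M(T-t_{k+1})=M(T-H_k)+Ms_{k+1}.$$

Let $f$ be the value of $\sum_mf_m$ in stage $0$. The figures in later stages are exact, so the definition of $H_k$ gives

$$bM(T-H_k)\le|f-S(t_0)|+\max_{t}\,(S(t)-bMt)^+ .$$

The first term has mean at most $M\,\mathbb E\rho+\sqrt N$. The second is at most the sum of $(\langle\beta,z\rangle-b)^+$ over all plays, plus the maximum of the martingale of centered costs. Its mean is $O(\Gamma)$ by (2), Lemmas 1 and 2, and Doob's inequality.

Next, (5) implies $s_{j+1}\le s_j-\tau_j\le(2A_j\sqrt{us_j}+2)/b$. With $K=(8A/b)^2$, we claim that

$$s_j\le K\,4^{k+1-j}\big(u(T/u)^{2^{-j}}+1\big)\qquad(0\le j\le k+1).$$

This holds for $j=0$ because $s_0\le T$. If it holds for $j$, then since $u\le1$,

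$$s_{j+1}\le\frac{4A_j\sqrt K\,2^{k+1-j}}b\big(u(T/u)^{2^{-j-1}}+1\big).$$

The coefficient on the right equals $K4^{k-j}$, which proves the claim. Taking $j=k+1$ gives $Ms_{k+1}\le K(\Psi_k+M)$. ∎

### B. Safety and Communication Cost

**Theorem 3.** *FedSettle is $\delta$-safe and sends at most $(k+\eta)M$ reports in expectation.*

*Proof.* The budget cannot be exceeded through slot $t_0$. If $\ell<M$, then (6) and Lemma 3(a) bound the overspending probability by $e^{-2\ell}\le\delta$.

If $\ell=M$, a settlement slot is played only when $\sum_mD_m\le\sum_ma_m\le2Mh_j$. By (6), at least $M$ units of budget remain at that point. The slot costs at most $M$, so the budget is never exceeded.

Learning uses at most $3q+\log_2T$ reports, the audit uses $2q$, and the closing reports number at most $kM$. Adding the alarms, the expected total is at most

$$kM+\tfrac{5}{12}\eta M+\tfrac14\eta M+\log_2T+1\le(k+\eta)M.\qquad∎$$

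### C. Lower Bound

The next theorem places no restriction on $M$ or $T$, and it allows the protocol to know the instance.

**Theorem 4.** *There is a constant $C=C(b,\eta)$ such that the following holds for every integer $k\ge0$. Suppose that, on the coin instance, a protocol overspends with probability at most $\delta$ and sends at most $(k+1-\eta)M$ reports in expectation. Then*

$$\mathrm{Reg}\ge\Psi_k/C-\sqrt N-M.$$

Fix such a protocol, and put $G=\mathrm{Reg}+\sqrt N+M$ and $K_0=12000^2/(b(1-b))$. A client is *silent* in a window $(t-w,t]$ if it sends no report in the breaks following the slots of that window.

**Lemma 4.** *Let $\alpha\in(0,1)$, let $1\le w\le t\le T$ be integers, and put $g=M(T-t)+G$. Suppose that*

$$\ell\ge2\ln(200/\alpha)\qquad\text{and}\qquad w\ge\frac{K_0\,g^2}{\alpha^6M\ell}.$$

*Then the expected number of clients silent in $(t-w,t]$ is less than $\alpha M$.*

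*Proof.* Suppose that the expected number is at least $\alpha M$. We show that the protocol overspends too often. Write $S_m,Y_m,S$ for the values at time $t$, and set

$$\sigma=\frac{600\,g}{\alpha^2\sqrt{M\ell}}.$$

From $\ell\le M\le g$ and the assumption on $w$,

$$\sigma\ge1,\qquad g/\sigma\le\alpha M/4,\qquad 5\sigma/\sqrt{wb(1-b)}\le\alpha/4.\tag{9}$$

*Step 1: little budget remains.* The spending $S$ equals $b$ times the number of pulls, plus a martingale term with variance at most $N/4$. Hence

$$\mathbb E(B-S)^+\le bM(T-t)+b\,\mathrm{Reg}+\sqrt N/2\le g.\tag{10}$$

*Step 2: the clients are conditionally independent.* Let $\Pi$ consist of all the protocol's random coins and all messages through the break after slot $t$, with their senders, recipients and times.

The server's behavior is determined by the earlier part of $\Pi$. The behavior of client $m$ is determined by the earlier part of $\Pi$ and its own costs $X_{m,\cdot}$. So, for fixed coins, each value of $\Pi$ corresponds to a product set of cost sequences. It follows that $S_1,\dots,S_M$ are independent given $\Pi$.

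*Step 3: the spending of a silent client is uncertain.* Let $\phi_m(\cdot)$ be the quantile function of $S_m$ given $\Pi$, and let $y_m=\phi_m(1/2)$.

Fix the coins, the other clients' costs, and the costs of $m$ through slot $t-w$. All values of its next $w$ costs that leave $m$ silent produce the same $\Pi$, by induction over the messages. They therefore produce the same $y_m$. The sum of these $w$ costs is binomial, so Lemma 8 and (9) give

$$\Pr\big(m\text{ is silent and }|Y_m-y_m|\le2\sigma\big)\le\frac{4\sigma+1}{\sqrt{wb(1-b)}}\le\frac\alpha4.$$

By Markov's inequality, $\sum_m\Pr(I_m>\sigma)\le\mathrm{Reg}/\sigma\le\alpha M/4$. Combining these two bounds with (1),

$$\sum_m\Pr(|S_m-y_m|>\sigma)\ge\alpha M/2.\tag{11}$$

*Step 4: the uncertainty can be written with fair signs.* Take independent uniform variables $U_m\in(0,1/2)$ and independent uniform signs $\xi_m$, all independent of $\Pi$. Define

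$$Z_m=\frac{\phi_m(1-U_m)+\phi_m(U_m)}2,\qquad R_m=\frac{\phi_m(1-U_m)-\phi_m(U_m)}2 .$$

By Step 2, given $\Pi$, the vector $(Z_m+\xi_mR_m)_m$ has the law of $(S_m)_m$. We identify the two. Then $S=Z+\sum_m\xi_mR_m$, where $Z=\sum_mZ_m$.

Both $S_m$ and $y_m$ lie in $[Z_m-R_m,Z_m+R_m]$. By (11), the number $\Lambda$ of clients with $R_m>\sigma/2$ therefore has mean at least $\alpha M/2$. Since $\Lambda\le M$, we get $\Pr(\Lambda\ge\alpha M/4)\ge\alpha/4$.

Given $(\Pi,U)$, the variable $S$ is symmetric about $Z$. With (10), this gives

$$\Pr(Z<B-16g/\alpha)\le2\Pr(S<B-16g/\alpha)\le\alpha/8.$$

So, with probability at least $\alpha/8$,

$$\Lambda\ge\alpha M/4\qquad\text{and}\qquad Z\ge B-16g/\alpha.\tag{12}$$

*Step 5: the signs cause an overdraft.* Fix $(\Pi,U)$ satisfying (12), and let $n=\lceil\alpha\ell/8\rceil\le\Lambda$. Partition the clients into $n$ groups, each containing at least $\Lambda/(2n)$ clients with $R_m>\sigma/2$.

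By Lemma 9, each group's sum of $\xi_mR_m$ is at least $\frac\sigma4\sqrt{\Lambda/(2n)}$ with probability at least $3/32>e^{-3}$. The groups are independent. When all $n$ events occur,

$$\sum_m\xi_mR_m\ge\frac\sigma4\sqrt{\frac{\Lambda n}2}\ge\frac{\sigma\alpha\sqrt{M\ell}}{32}>\frac{16g}\alpha,$$

and so $S>B$. Costs are nonnegative, and therefore

$$\Pr(S(T)>B)\ge\frac\alpha8e^{-3n}\ge\frac{\alpha}{200}\,e^{-3\ell/8}\ge e^{-7\ell/8}>e^{-\ell}\ge\delta .$$

This is a contradiction. ∎

*Proof of Theorem 4.* Let $C=3\cdot2^{12}K_0\eta^{-6}$, and suppose for contradiction that $CG<\Psi_k$. For $i=1,\dots,k+1$, define

$$\alpha_i=\eta2^{-i},\qquad g_1=G,\qquad w_i=\Big\lceil\frac{K_0\,g_i^2}{\alpha_i^6M\ell}\Big\rceil,\qquad g_{i+1}=g_i+Mw_i .$$

Place consecutive windows of lengths $w_1,\dots,w_{k+1}$ backward from slot $T$. For window $i$, the quantity $g$ in Lemma 4 equals $g_i$.

We first check that the windows fit. Since $g_i\ge M\ge\ell$,

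$$g_{i+1}/\ell\le3K_0\eta^{-6}2^{6i}(g_i/\ell)^2.$$

Iterating, and using $\sum_i2^{-i}\le1$ and $\sum_ii2^{-i}\le2$,

$$(g_{k+2}/\ell)^{2^{-(k+1)}}\le CG/\ell<(N/\ell)^{2^{-(k+1)}}.$$

Hence $g_{k+2}<N$, which gives $\sum_iw_i<T$.

We next check the condition on $\ell$. From $C\sqrt N<\Psi_k\le\sqrt{N\ell}$ we get $\ell>C^2$, and so $\ell/2\ge2\ln(400/\eta)$.

If $k\ge1$, then $\sqrt N<\Psi_1$ gives $N<\ell^3$. Also $2\ell<\Psi_k$, which gives $2^{k+1}<\log_2N<3\log_2\ell$. Since $\ell>C^2$, it follows that $2k\ln2\le\ell/2$. This last inequality is trivial for $k=0$. Adding the two bounds gives $\ell\ge2\ln(200/\alpha_{k+1})$.

Lemma 4 now applies to all $k+1$ windows, which are disjoint. The expected number of reports is therefore greater than

$$M\sum_{i=1}^{k+1}(1-\alpha_i)>(k+1-\eta)M,$$

a contradiction. ∎

The remaining terms of Theorem 1 come from standard learning arguments.

**Lemma 5.** *If $2\le d\le\sqrt N$, every protocol has worst-case regret $\Omega(\Gamma)$.*

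*Proof.* Let all costs be zero. With two arms whose rewards are $1$ and $0$ in an unknown order, the first slot alone costs at least $M/2$ for one of the orders.

Next take the arms $(1,a)$ with $a\in\{\pm1\}^{d-1}$. Give them Bernoulli rewards with mean $\frac12+\lambda\langle\chi,a\rangle$, where $\lambda=1/(16\sqrt N)$ and $\chi\in\{\pm1\}^{d-1}$ is uniform.

Flipping one coordinate of $\chi$ changes the law of the run by KL divergence at most $N(2\lambda)^2\cdot\frac{16}3=\frac1{12}$. By Pinsker's inequality, the total variation distance is below $1/4$. So for each coordinate, an expected fraction of at least $3/8$ of the $N$ actions are idle or disagree with $\chi$ there.

Each disagreement loses $2\lambda$, and idling loses at least $2\lambda(d-1)$. The average regret is thus at least $\frac34\lambda(d-1)N=\Omega(d\sqrt N)$. ∎

*Proof of Theorem 1.* Theorems 2 and 3 give the upper bound. Lemma 5 gives $\Gamma=O(\mathrm{Reg}^*)$. Theorem 4 then gives $\Psi_k\le C(\mathrm{Reg}^*+\Gamma)=O(\mathrm{Reg}^*)$. ∎

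## VII. Consequences

We report no experiments. Instead, we specialize the results to three settings, under the hypotheses of Theorem 1.

### A. A Budget That Is Never Exceeded

For $\delta=0$, the minimax regret has the following orders.

| Reports per client | Minimax regret |
|---|---|
| $0<\kappa<1$ | $d\sqrt{MT}+MT^{1/2}$ |
| $1<\kappa<2$ | $d\sqrt{MT}+MT^{1/4}$ |
| $2<\kappa<3$ | $d\sqrt{MT}+MT^{1/8}$ |
| unlimited | $d\sqrt{MT}+M$ |

On the coin instance with large $M$ and $T$, even $0.99M$ reports leave a loss of the same order as enforced equal shares.

If $M\le\sqrt T$, then $1+\eta$ reports per client already attain the best rate. If $M\ge d^2T$, the best rate is $\Theta(M)$. It is reached exactly when $T^{2^{-(k+1)}}=O(1)$, which takes $\log_2\log T\pm O(1)$ reports per client.

### B. A Budget That Holds with High Probability

For $\delta=1/N$, we have $\ell=\Theta(\log N)$. Any fixed $\kappa\in(0,1)$ gives regret $\Theta(\Gamma+\sqrt{N\log N})$, and any fixed $\kappa>1$ gives $\Theta(\Gamma)$. For comparison, the guarantee stated in [1] is regret $O(d\sqrt N\log N)$ with $O(d\log N)$ reports per client.

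### C. The Safety Factor

On the coin instance, $B-\mathbb ES(T)=b\,\mathrm{Reg}$. Theorem 4 therefore applies directly to the unspent budget. Once $\Psi_k$ exceeds a large constant times $\sqrt N+M$, any $\delta$-safe protocol with at most $k$ synchronizations leaves an expected fraction

$$\Omega\big((\ell/N)^{1-2^{-(k+1)}}\big)$$

of the budget unspent. This holds however the synchronizations are triggered. Fewer synchronizations thus force a larger safety factor even when there is nothing to estimate.

## VIII. Conclusion

Enforcing a shared budget has its own communication cost, which can exceed that of learning. We determined the resulting minimax regret up to constants, for overspending tolerances from $1/e$ down to zero.

The result covers one resource, common arms, and a budget proportional to $MT$. We did not optimize the constants or address privacy. The regret when $\kappa$ is at or very near an integer remains open, as does the sharp dependence on $b$ as $b\to0$.

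## Appendix

The proofs use the following standard facts.

**Lemma 6** (Kiefer–Wolfowitz; see [21, Ch. 21]). *If a compact set $\mathcal Y$ spans $\mathbb R^d$, there is a distribution $\pi$ on at most $d(d+1)/2$ of its points such that $y^\top(\mathbb E_{y'\sim\pi}\,y'y'^\top)^{-1}y\le d$ for all $y\in\mathcal Y$.*

**Lemma 7** (Hoeffding [22], maximal form). *Let $Q_1,\dots,Q_n$ be the partial sums of independent centered variables, each supported in an interval of length $1$. Then $\Pr(\max_iQ_i\ge x)\le e^{-2x^2/n}$ for $x>0$.*

**Lemma 8.** *Every atom of the Binomial$(w,b)$ distribution has mass at most $1/\sqrt{wb(1-b)}$.*

This follows by Fourier inversion, since the characteristic function has modulus at most $\exp(-2wb(1-b)x^2/\pi^2)$ on $[-\pi,\pi]$.

**Lemma 9.** *If $R=\sum_ia_i\xi_i$ for real $a_i$ and independent uniform signs $\xi_i$, then $\Pr\big(R\ge\frac12(\sum_ia_i^2)^{1/2}\big)\ge3/32$.*

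This follows from symmetry and the Paley–Zygmund inequality for $R^2$, using $\mathbb ER^4\le3(\mathbb ER^2)^2$.
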